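# Global Asymptotics for Treatment Choice with Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montiel Olea, Qiu and Stoye (2026) use a Gaussian limit game to derive treatment rules that are locally asymptotically minimax regret optimal in parametric models with shrinking identified sets. We prove a global result. In smooth parametric and nonparametric models, finite-sample minimax regret equals the value of the hardest local Gaussian game, up to a relative error of order $n^{-1/3}(\log n)^{5/3}$ and an additive error smaller than any power of $1/n$. The bound is uniform over all bounded identified sets, and a feasible rule attains it. The exponent $1/3$ is sharp for this approximation. Localizing at a fixed point, even the hardest one, can understate minimax regret by an arbitrarily large factor. We also characterize the solution of their limit game for directionally differentiable bounds without convexity or centrosymmetry.

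## 1 Introduction

A policy maker has a sample and must choose how much of a population to expose to a new policy. The sample is informative about a reduced-form parameter, which in turn only bounds the benefit of the policy. If she adopts the minimax regret (MMR) criterion, she wants a guarantee that holds in every state she considers possible. Such guarantees are mostly available for Gaussian data with known variance. What does the Gaussian theory say about her actual problem?

Montiel Olea, Qiu and Stoye (2026, henceforth MQS) give a local answer. They fix a least favorable point of a parametric model, replace the bounds of the identified set by their directional derivatives there, and shrink the set at rate $n^{-1/2}$. Their Theorem 1 shows that rules matching a solution of the resulting Gaussian game are optimal in a local sense: regret is maximized over a finite set of local parameters, which is held fixed as $n\to\infty$. The theorem makes no claim about worst-case regret over the parameter space.

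In this paper, we approximate the finite-sample problem itself. Let $R_n^*$ be its value. Let $V_n$ be the largest value of a Gaussian game obtained by restricting the reduced-form parameter to a small window and freezing the variance at the window's center. Our Theorem 1 gives a feasible rule $d_F$ such that, for every $q$,

$$
(1-C\varepsilon_n)V_n-n^{-q}\ \le\ R_n^*\ \le\ \text{worst-case regret of }d_F\ \le\ (1+C\varepsilon_n)V_n+n^{-q},
$$

where $\varepsilon_n$ is of order $n^{-1/3}(\log n)^{5/3}$. The constant does not depend on the identified set. That set may be fixed, shrink at any rate, or be a singleton, and its bounds need not be continuous. No least favorable point has to exist, and the model may be infinite-dimensional.

Proposition 1 shows that the error bound is sharp up to logarithms. Theorem 2 gives a version without rates for Lipschitz bounds, under uniform versions of the usual first-order conditions. Theorem 3 returns to the limit game of MQS and drops convexity and centrosymmetry. Together, these results address the first two open questions in the conclusion of MQS.

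Two ideas drive the analysis. The first is to let the data choose where to localize. Nature's best strategy may drift with $n$ in a way that no fixed point detects, so we select the window with a vanishing fraction of the sample. The second is to compare experiments multiplicatively. Payoffs are of order one while minimax regret may be of order $n^{-1/2}$ or less, so an additive comparison of error probabilities is too coarse. We transfer rules in both directions while changing each error probability by a factor close to one, plus a negligible remainder.

We apply the results to smooth parametric models, to nonparametric models for a vector of means, and to the question of which point is hardest when the bounds are smooth.

**Related Literature.** Manski (2007) gives the MMR action when the reduced form is known. Stoye (2012), Ishihara and Kitagawa (2021), Yata (2021) and Montiel Olea, Qiu and Stoye (2023) study Gaussian problems. Local asymptotics for treatment choice begin with Hirano and Porter (2009). Under partial identification, Christensen, Moon and Schorfheide (2022) and Kido (2023) obtain local results that cover semiparametric models. They profile out the payoff-relevant parameter and hold the identified set fixed. MQS is the closest work, and builds on the shrinking sets of Armstrong and Kolesár (2021).

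Globalizing local approximations with a pilot estimate is classical; see Le Cam (1986), Nussbaum (1996) and Ray and Schmidt-Hieber (2016). So is smoothing discrete data before comparing them with a normal law (Carter, 2002). We use both devices. The deficiency bounds in that literature are additive, which is why we need different comparison lemmas. For estimation near a failure of identification, Yang and Wu (2026) show that a global minimax constant is the largest of the local constants along critical paths.

**Outline.** Section 2 shows why fixed localization is not enough. Section 3 contains the main results. Section 4 studies the limit game of MQS. Section 5 gives applications, and Section 6 concludes. Proofs are in the Appendix.

## 2 Illustrative Example

We first recall a benchmark. Suppose the decision maker (DM) sees $X\sim\mathcal N(\theta,\sigma^2)$, $\theta\in\mathbb R$, and knows that the welfare contrast $u$ satisfies $|u-\theta|\le\lambda$. Then her minimax regret is (Stoye, 2012)

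$$
v(\lambda,\sigma):=\max_{x\ge0}\,(\lambda+x)\Phi(-x/\sigma)\ \le\ \lambda/2+0.17\,\sigma. \tag{1}
$$

Now let $Y_1,\dots,Y_n$ be i.i.d. $\mathcal N(\mu,\mathbf I)$. Write $\mu=(\mu_1,\mu_2)\in\mathbb R\times\mathbb R^N$, where $|\mu_1|,|\mu_2|\le1$ and $|\cdot|$ is the Euclidean norm. Let the identified set be

$$
I_n(\mu)=\left[\psi(\mu)-n^{-1/2},\ \psi(\mu)+n^{-1/2}\right],\qquad \psi(\mu)=\mu_1^2-|\mu_2|.
$$

The bounds are Lipschitz and directionally differentiable, and the set shrinks at the rate that MQS consider.

### 2.1 The Challenge

The least favorable points in the sense of MQS are the zeros of $\psi$. At the origin, the limiting identified set is $[-|h_2|-1,-|h_2|+1]$, so never treating has regret at most $1$. At any other zero, $\psi$ is smooth with $|\nabla\psi|\le\sqrt5$, and (1) gives a value below $1$. Thus every fixed-point limit game has value at most $1$.

The true problem is harder. Put $c=N^{1/4}/2$ and let Nature set $\mu_1^2=c/\sqrt n$. With probability $1/2$ she chooses $\mu_2=0$ and $u=c/\sqrt n$. Otherwise she draws $\mu_2$ uniformly from $\{\pm2c/\sqrt{nN}\}^N$ and chooses $u=-c/\sqrt n$. In both cases $u=\psi(\mu)$.

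By a standard calculation from signal detection (Ingster and Suslina, 2003), the $\chi^2$ divergence between the two laws of the data is $\cosh(N^{-1/2})^N-1\le e^{1/2}-1$. Their total variation distance is therefore below $1/2$. For all large $n$,

$$
\sqrt n\,R_n^*\ \ge\ c/4=N^{1/4}/8 .
$$

No choice of a fixed point gives the correct value within a dimension-free factor. This does not contradict MQS, whose claim is local.

### 2.2 Introducing Global Asymptotics

Nature's strategy lives in a window of radius $O(n^{-1/2})$ whose center is at distance of order $n^{-1/4}$ from the origin. A Gaussian game on that window captures its difficulty. This suggests maximizing over windows before taking the limit in $n$, and leaving the identified set inside each window unchanged. We show next that this always gives the right answer.

## 3 The Approximating Decision Problem

### 3.1 Setup

The DM observes an i.i.d. sample of size $n$ from $P\in\mathcal P$. The reduced-form parameter is $\mu(P)\in\mathbb R^k$. Fix $M\subseteq\mu(\mathcal P)$ and let $\mathcal P_M=\{P\in\mathcal P:\mu(P)\in M\}$.

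A *parameter space* is any nonempty set $\Theta\subseteq M\times[-1,1]$, where the bound on payoffs is a normalization. Its slice $I(t)=\{u:(t,u)\in\Theta\}$ is the identified set for the welfare contrast when $\mu(P)=t$. A rule $d$ maps samples to $[0,1]$. Define

$$
R(d,P,u)=u\big(\mathbf 1\{u\ge0\}-\mathbb E_P d\big),
$$

$$
R_n(d,\Theta)=\sup_{P\in\mathcal P_M,\ u\in I(\mu(P))}R(d,P,u),\qquad R_n^*(\Theta)=\inf_d R_n(d,\Theta).
$$

For any $\Theta\subseteq\mathbb R^{k+1}$ and positive definite $\Omega$, the *Gaussian game* has value

$$
G(\Theta,\Omega)=\inf_{\delta:\mathbb R^k\to[0,1]}\ \sup_{(t,u)\in\Theta}u\Big(\mathbf 1\{u\ge0\}-\int\delta(x)\,\phi_\Omega(x-t)\,dx\Big).
$$

Here $\phi_\Omega$ is the $\mathcal N(0,\Omega)$ density and $G(\emptyset,\Omega)=0$. We use three elementary facts.

- **(G1)** $G$ is nondecreasing in $\Theta$. It is also nondecreasing in $\Omega$, because the DM can add noise.
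- **(G2)** The infimum is attained, and $G(\Theta_j,\Omega)\uparrow G(\bigcup_j\Theta_j,\Omega)$ for increasing sets. Indeed, rules form a weak-$*$ compact subset of $L^\infty$, on which regret at each state is continuous.
- **(G3)** $G(c\Theta,c^2\Omega)=c\,G(\Theta,\Omega)$ for $c>0$, and $G$ is invariant under translations of $t$.

Write $\Theta[z,r]=\{(t,u)\in\Theta:|t-z|\le r\}$ for a *window*. Our approximation to $R_n^*(\Theta)$ is

$$
V_n(\Theta,L)=\sup_{P\in\mathcal P_M}G\big(\Theta[\mu(P),L/\sqrt n],\ \Sigma(P)/n\big),
$$

where $\Sigma(P)$ is the efficient variance for $\mu$ in the sense of the next assumptions.

### 3.2 Regularity of the Statistical Model

None of our assumptions involves $\Theta$. The first supplies finite-dimensional submodels.

**Assumption 1.** There are $K\ge1$, $r_0>0$ and a function $\omega$ with $\omega(0+)=0$ such that:

(i) $K^{-1}\mathbf I\preceq\Sigma(P)\preceq K\mathbf I$ for all $P\in\mathcal P$.

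(ii) For each $P\in\mathcal P_M$ and $0<r\le r_0$ there is a measurable family $\{P_t:|t-\mu(P)|\le r\}\subseteq\mathcal P$ with $\mu(P_t)=t$ and $\|\Sigma(P_t)-\Sigma(P)\|\le\omega(r)$.

We call this family the submodel of radius $r$ at $P$. Let $\hat\mu_n$ and $\hat\Sigma_n$ be estimators, the latter symmetric. Within a submodel, the remainder in the local asymptotic normality expansion is

$$
\Lambda_n(t,t')=\log\frac{dP_t^n}{dP_{t'}^n}-\log\frac{\phi_{\Sigma(P)/n}(\hat\mu_n-t)}{\phi_{\Sigma(P)/n}(\hat\mu_n-t')},
$$

with value $+\infty$ on the singular part. Say that $X$ is *$(\eta,\tau)$-close* to a law $Q$ if it can be coupled with $Z\sim Q$ so that $\Pr(|X-Z|>\eta)\le\tau$. Throughout, $\ell=\log n$.

We impose one of the following two conditions.

**Assumption 2 (with rates).** We have $\omega(r)=Kr$. For every $q\ge1$ there is $K_q$ such that, for $n\ge K_q$:

(i) Under every $P\in\mathcal P$, $\sqrt n(\hat\mu_n-\mu(P))$ is $(K_q\ell/\sqrt n,\,n^{-q})$-close to $\mathcal N(0,\Sigma(P))$, and $\Pr(\|\hat\Sigma_n-\Sigma(P)\|>K_q\sqrt{\ell/n})\le n^{-q}$.

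(ii) In every submodel of radius $r$, if $|t-t'|\le q\sqrt{\ell/n}$, then
$$P_t^n\big\{\Lambda_n(t,t')>K_q\ell\,(r+\sqrt{\ell/n})\big\}\le n^{-q}.$$

**Assumption 3 (without rates).**

(i) For each $\eta>0$ and all large $n$, under every $P\in\mathcal P$, $\sqrt n(\hat\mu_n-\mu(P))$ is $(\eta,\eta)$-close to $\mathcal N(0,\Sigma(P))$, and $\Pr(\|\hat\Sigma_n-\Sigma(P)\|>\eta)\le\eta$.

(ii) For all $\rho,\eta>0$ there is $r_1>0$ such that, for all large $n$, $P_t^n\{\Lambda_n(t,t')>\eta\}\le\eta$ in every submodel of radius at most $r_1$, whenever $|t-t'|\le\rho/\sqrt n$.

(iii) The function $\chi_n(x)=\sup_P\sup_{y\ge x}y\,P^n(\sqrt n|\hat\mu_n-\mu(P)|>y)$ satisfies $\lim_{x\to\infty}\limsup_n\chi_n(x)=0$.

Section 5 verifies Assumptions 1 and 2 from primitive conditions. Parts (i) and (ii) of Assumption 3 are uniform forms of what MQS use for their feasible rules: an efficient estimator, a consistent variance estimator and local asymptotic normality. Part (iii) follows from uniform integrability of $\sqrt n|\hat\mu_n-\mu(P)|$.

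### 3.3 Data-Driven Localization

Given $L>0$, $s\in(0,1/2]$ and $\nu\in(0,1]$, let $m=\lceil s^2n\rceil$. The rule $d_F$ has three steps.

1. Compute the estimators from the first $m$ observations. Round their entries to multiples of $1/n$ and call the results $\tilde\mu$ and $\tilde\Sigma$.
2. Let $\tilde\delta$ solve the Gaussian game with parameter space $\Theta[\tilde\mu,L/(2\sqrt n)]$ and variance $\tilde\Sigma/((1+\nu)n)$. If the window is empty or $\tilde\Sigma$ is not positive definite, let $\tilde\delta=1/2$.
3. Compute the estimator $\hat\mu'$ of $\mu$ from the other $n-m$ observations, and set
$$
d_F=\int\tilde\delta\big(\hat\mu'+sx/\sqrt n\big)\,\phi_{\mathbf I}(x)\,dx .
$$

Rounding leaves countably many games in step 2, so $d_F$ is measurable.

### 3.4 Global Asymptotic Optimality

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $\ell^2\le L\le n^{1/3}$, set $s=\ell/L$, $\nu=L/\sqrt n$ and*

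$$
\varepsilon_n=\frac{\ell^3}{L^2}+\frac{\ell L}{\sqrt n}.
$$

*For every $q\ge1$ there is $C$, depending only on $q$, $k$ and the constants in the assumptions, such that for all $n\ge C$, all such $L$ and every parameter space $\Theta$,*

$$
(1-C\varepsilon_n)V_n(\Theta,L)-n^{-q}\ \le\ R_n^*(\Theta)\ \le\ R_n(d_F,\Theta)\ \le\ (1+C\varepsilon_n)V_n(\Theta,L)+n^{-q}.
$$

*The choice $L=n^{1/6}\ell^{2/3}$ gives $\varepsilon_n=2n^{-1/3}\ell^{5/3}$.*

Unless stated otherwise, $d_F$ uses this choice of $L$. Then $R_n(d_F,\Theta_n)/R_n^*(\Theta_n)\to1$ along every sequence of parameter spaces whose minimax regret is at least some power of $1/n$. The comparison is with all rules and over all states.

MQS give separate recommendations according to whether identification or sampling uncertainty dominates, or the two are comparable. Here the same tuning covers all three cases, including problems in which different cases arise in different parts of $\Theta$.

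The two terms in $\varepsilon_n$ are the cost of confining Nature to a window and the cost of freezing the variance. Neither can be removed.

**Proposition 1.** *There are two models satisfying Assumptions 1 and 2, and $c>0$, with the following property. For all large $n$ and every $L\in[\ell^2,n^{1/3}]$, some parameter space $\Theta$ in one of the models has*

$$
|R_n^*(\Theta)-V_n(\Theta,L)|\ \ge\ c\,\big(L^{-2}+L/\sqrt n\big)\ \ge\ c\,n^{-1/3}.
$$

Since $V_n\le1$, this also bounds the relative error from below. The proposition concerns the approximation $V_n$. It does not rule out rules that are closer to $R_n^*$ than $d_F$ is. The order $L^{-2}$ parallels Bickel's (1981) result for estimating a bounded normal mean.

Without rates, large payoffs need separate treatment. Call $\Theta$ *$K$-Lipschitz* if its nonempty slices are intervals $[\underline I(t),\overline I(t)]$ whose endpoints are $K$-Lipschitz in $t$. Let $A(t)=\overline I(t)^+$ and $B(t)=(-\underline I(t))^+$. The largest value of the problem with known $t$ is (Manski, 2007)

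$$
\overline R=\sup_t\frac{A(t)B(t)}{A(t)+B(t)},\qquad 0/0:=0 .
$$

Put $S_n=\overline R+n^{-1/2}$ and let $D$ be a $2K$-Lipschitz extension of $A-B$ to $\mathbb R^k$. For $J>2$, the *guarded* rule $d^J$ equals $1$ if $D(\hat\mu_n)>JS_n$, equals $0$ if $D(\hat\mu_n)<-JS_n$, and equals $d$ otherwise.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $L_n\to\infty$ and $L_n/\sqrt n\to0$. Let $s_n\to0$ sufficiently slowly, $\nu_n=s_n^2$ and $J_n=1/s_n$. Then, uniformly over $K$-Lipschitz parameter spaces, both $R_n^*(\Theta)$ and $R_n(d_F^{J_n},\Theta)$ equal*

$$
(1+o(1))\,V_n(\Theta,L_n)+o(n^{-1/2}).
$$

## 4 Solving the Limit Problem

### 4.1 Directionally Differentiable Bounds

The limit game of MQS has a signal $X\sim\mathcal N(h,\Sigma)$ and parameter space

$$
\Theta_\infty=\{(h,u):-b+g(h)\le u\le a+f(h)\}.
$$

Here $a,b>0$ are their $\overline C$ and $-\underline C$. The functions $f$ and $g$ are the directional derivatives of the bounds, so they are continuous and positively homogeneous. At a least favorable point, Lemma 2(i) of MQS gives $g\ge\kappa f$ with $\kappa=b^2/a^2$. We assume nothing else.

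Let $R^*=G(\Theta_\infty,\Sigma)$ and

$$
R_0=\frac{ab}{a+b},\qquad z_0=\Phi^{-1}\Big(\frac a{a+b}\Big),\qquad\overline\sigma=\frac ab(a+b)\phi(z_0),
$$

$$
\mathcal D=\{p\in\mathbb R^k:\ f(h)\le p^\top h\le g(h)/\kappa\ \text{ for all }h\}.
$$

If $\mathcal D$ is nonempty, let $p_*$ minimize $(p^\top\Sigma p)^{1/2}$ over it and let $\sigma_*$ be the minimum. Otherwise let $\sigma_*=\infty$.

**Theorem 3.**

*(i) If $\sigma_*\le\overline\sigma$, then $R^*=R_0$, and the rule*

$$
\Phi\left(\frac{p_*^\top X+\overline\sigma z_0}{\sqrt{\overline\sigma^2-\sigma_*^2}}\right)
$$

*is MMR optimal. When $\sigma_*=\overline\sigma$, it is read as $\mathbf 1\{p_*^\top X+\overline\sigma z_0\ge0\}$.*

*(ii) If $\sigma_*>\overline\sigma$, then for every $L>0$ the game on $\Theta_\infty[0,L]$ has value strictly above $R_0$ and has a least favorable prior $\pi_L$. Its MMR rule is unique almost everywhere and does not randomize:*

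$$
\delta_L(x)=\mathbf 1\Big\{\int u\,\phi_\Sigma(x-h)\,d\pi_L(h,u)\ge0\Big\}.
$$

*As $L\to\infty$ these values increase to $R^*$, and every weak-$*$ limit point of $\delta_L$ is MMR optimal on $\Theta_\infty$.*

With differentiable bounds, $\mathcal D$ contains only the gradient of $f$. With convexity and centrosymmetry, it is the superdifferential of $f$ at zero. Part (i) therefore contains Theorems 2(i) and 4(i) of MQS, and its proof uses their idea of a linear embedding. Part (ii) shows that the condition in (i) is also necessary for $R^*=R_0$.

Part (ii) does not give a closed form, and the single-index formulas of MQS cannot extend to it. Take $a=b$ and $f=g=\max\{h_1,h_2\}$. A rule based on one linear index has constant treatment probability along some ray from the origin on which $f\to\infty$. Finite regret forces it to treat almost surely, but then its regret is unbounded as $h_1,h_2\to-\infty$. In contrast, $\mathbf 1\{\max(X_1,X_2)\ge0\}$ has finite worst-case regret.

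### 4.2 Uniform Optimality in the Local Problem

The finite sets in the optimality criterion of MQS can now be replaced by balls of any diverging radius $o(\sqrt n)$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold in a parametric model with $\mu(P_\gamma)=\gamma$. Let $\gamma_0\in\operatorname{int}M$, $\Sigma=\Sigma(P_{\gamma_0})$, $H_n\to\infty$ and $H_n/\sqrt n\to0$. Put*

$$
\Theta_n=\{(\gamma_0+h/\sqrt n,\ u/\sqrt n):(h,u)\in\Theta_\infty,\ |h|\le H_n\}.
$$

*Then $\sqrt nR_n^*(\Theta_n)$ and $\sqrt nR_n(d_F,\Theta_n)$ both converge to $R^*$.*

## 5 Applications

### 5.1 Smooth Parametric Models

**Proposition 2.** *Let $\Gamma\subset\mathbb R^k$ be compact. For $\gamma$ in an open convex set containing $\Gamma$, let $P_\gamma$ have a positive density whose logarithm has first, second and third derivatives in $\gamma$ bounded uniformly in $(y,\gamma)$. Suppose $\gamma$ is identified and the Fisher information $\mathcal I(\gamma)$ is nonsingular on $\Gamma$.*

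*Fix $c>0$. Let $\mathcal P$ and $M$ correspond to the points at distance at least $c$ and $2c$, respectively, from the complement of $\Gamma$. Then Assumptions 1 and 2 hold with $\mu=\gamma$, $\Sigma=\mathcal I^{-1}$ and the maximum likelihood estimator over $\Gamma$.*

This covers discrete data with cell probabilities bounded away from zero. Examples are binary outcomes with unknown contamination rates and designs with discrete outcomes, treatments and instruments. The bounds may be any bounded functions of the cell probabilities.

### 5.2 Nonparametric Outcomes

Let $\mathcal Y\subset\mathbb R^k$ be a bounded Borel set. Let $\mathcal S$ be a convex set of symmetric matrices with eigenvalues in $[1/K,K]$. Let $\mathcal P$ contain *all* laws on $\mathcal Y$ with covariance $\Sigma(P)\in\mathcal S$, and let $\mu(P)$ be the mean.

**Proposition 3.** *Suppose there is $c>0$ such that each $t\in M$ is the mean of a law on $\mathcal Y$ whose covariance lies in $\mathcal S$ together with its $c$-neighborhood. Then Assumptions 1 and 2 hold, for a possibly larger $K$, with the sample mean and covariance.*

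When means and variances vary freely, the windows can be removed.

**Corollary 2.** *Suppose also that every pair in $M\times\mathcal S$ is the mean and covariance of some law on $\mathcal Y$. Then Theorem 1 holds with $V_n(\Theta,L)$ replaced by $\sup_{\Sigma\in\mathcal S}G(\Theta,\Sigma/n)$.*

Both hypotheses hold if $\mathcal S$ has nonempty interior and $\mathcal Y$ contains the closed ball of radius $\sqrt{kK}$ around each point of $M$. To see this, use the uniform law on the points $t\pm\sqrt k\,\Sigma^{1/2}e_j$, $j\le k$, where the $e_j$ are the coordinate vectors.

If $\mathcal S$ has a largest element $\overline\Sigma$, the approximation is simply $G(\Theta,\overline\Sigma/n)$. Thus Gaussian values such as those of Stoye (2012) and Yata (2021) approximate nonparametric minimax regret, with the original identified set left intact. In evidence aggregation, for example, every study's bound is retained, including those that are slack at the least favorable point.

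### 5.3 Where to Localize with Smooth Bounds

Consider a parametric model as in Corollary 1, with $M$ compact. Let $\Theta_n$ have slices

$$
\big[\psi(t)-\lambda(t)/\sqrt n,\ \psi(t)+\lambda(t)/\sqrt n\big],\qquad t\in M,
$$

where $\psi\in C^2(\mathbb R^k)$ and $\lambda\ge0$ is continuous. Put $\sigma^2(t)=\nabla\psi(t)^\top\Sigma(P_t)\nabla\psi(t)$ and $\mathcal Z=\{t\in M:\psi(t)=0\}$.

**Corollary 3.** *Suppose $\sigma>0$ on $\mathcal Z$, and $v(\lambda(t),\sigma(t))$ attains its maximum over $\mathcal Z$ at an interior point of $M$. Then $\sqrt nR_n^*(\Theta_n)$ and $\sqrt nR_n(d_F,\Theta_n)$ converge to that maximum.*

Here a fixed point does determine the value. However, the least favorable point of MQS maximizes, to first order, the width $\lambda$ over $\mathcal Z$. The hardest point maximizes $v(\lambda,\sigma)$. MQS suggest comparing limit values to break ties among least favorable points. The corollary shows that this comparison must run over all of $\mathcal Z$.

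## 6 Conclusion

Minimax regret under partial identification is determined by the hardest local Gaussian game, provided that the location of that game may depend on the sample size. A pilot estimate turns this into a rule that is asymptotically optimal over the whole parameter space.

Our results require regularity that is uniform over the model, whereas MQS need it at one point only. They exclude degenerate variances and a growing dimension of $\mu$. In nonconvex problems, the game in step 2 must generally be solved numerically. We have not studied the cost of doing so or the best tuning in small samples.

## Appendix A. Proofs of Main Results

In Lemmas A.1 and A.2, Assumption 1 holds and $C$ denotes constants that depend only on $k$ and $K$. Given $\rho\ge1$, $0\le\eta\le s\le1/2$, $0<\nu\le1$ and $\beta,\tau\ge0$, write

$$
\Delta=(\nu+s^2)\rho^2+\frac{\rho\eta}s+\beta,\qquad\zeta=s^{-k}\big(\tau+e^{-\rho^2/(4K)}\big).
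$$

We repeatedly use the bound $\Pr(|Z|>\rho)\le2^{k/2}e^{-\rho^2/(4K)}$ for a centered normal $Z$ with variance at most $K\mathbf I$.

**Lemma A.1 (from Gaussian rules to the sample).** *Let $s^2n\ge1$ and $P\in\mathcal P_M$, and write $t=\mu(P)$, $\Sigma=\Sigma(P)$. Suppose that:*

*(a) with probability at least $1-\tau$, we have $|\tilde\mu-t|\le L/(2\sqrt n)$ and $\|\tilde\Sigma-\Sigma\|\le\nu/(2K)$;*

*(b) $W=\sqrt n(\hat\mu'-t)$ is $(\eta,\tau)$-close to $\mathcal N(0,\frac n{n-m}\Sigma)$.*

*Then $R(d_F,P,u)\le e^{C\Delta}\big(V_n(\Theta,L)+C|u|\zeta\big)$ for all $u\in I(t)$.*

*Proof.* The complement of the event in (a) contributes at most $|u|\tau$. Condition on a pilot sample in that event; $W$ is independent of the pilot. Put $\Omega=\tilde\Sigma/(1+\nu)$, so that $\Omega\preceq\Sigma\preceq(1+3\nu)\Omega$. Let

$$
T(x)=\big|\mathbf 1\{u\ge0\}-\tilde\delta(t+x/\sqrt n)\big|.
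$$

Conditional regret is $|u|\,\mathbb ET(W+s\xi)$, where $\xi$ is an independent standard normal vector.

**Step 1: the Gaussian guarantee.** The window used by $\tilde\delta$ contains $(t,u)$ and lies inside $\Theta[t,L/\sqrt n]$. By (G1),

$$
|u|\int T\phi_\Omega\le V_n(\Theta,L). \tag{2}
$$

**Step 2: replacing $W$ by a normal vector.** If $|x-z|\le\eta$ and $|y-x|\le\rho s$, then

$$
\frac{\phi_{s^2\mathbf I}(y-x)}{\phi_{s^2\mathbf I}(y-z)}\le\exp\Big(\frac{\rho\eta}s+\frac{\eta^2}{2s^2}\Big)\le e^{2\Delta}.
$$

Hence $\mathbb ET(x+s\xi)\le e^{2\Delta}\mathbb ET(z+s\xi)+\Pr(|\xi|>\rho)$. Let $\Omega'=\frac n{n-m}\Sigma+s^2\mathbf I$. Averaging over the coupling in (b) gives

$$
\mathbb ET(W+s\xi)\le e^{2\Delta}\int T\phi_{\Omega'}+C\zeta. \tag{3}
$$

**Step 3: changing the variance.** Since $m\le2s^2n\le n/2$, we have $\Omega\preceq\Omega'\preceq(1+C(\nu+s^2))\Omega$. Therefore

$$
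\phi_{\Omega'}(x)\le\phi_\Omega(x)\exp\big(C(\nu+s^2)\,x^\top\Omega'^{-1}x\big).
$$

Splitting the integral at $x^\top\Omega'^{-1}x=\rho^2$ yields $\int T\phi_{\Omega'}\le e^{C\Delta}\int T\phi_\Omega+C\zeta$. Combine this with (2) and (3). ∎

**Lemma A.2 (from the sample to Gaussian rules).** *Let $P\in\mathcal P_M$, $\rho\le L$, $r=2L/\sqrt n\le r_0$ and $\omega(r)\le2K\nu$. In the submodel of radius $r$ at $P$, suppose that:*

*(a) under each $P_t$, $\sqrt n(\hat\mu_n-t)$ is $(\eta,\tau)$-close to $\mathcal N(0,\Sigma(P_t))$;*

*(b) $P_t^n\{\Lambda_n(t,t')>\beta\}\le\tau$ whenever $|t-t'|\le\rho/\sqrt n$.*

*Suppose $\zeta\le1/C$. Then for every rule $d$ there is a rule $\delta$ for the Gaussian game with variance $\Sigma(P)/n$ whose regret at each $(t,u)\in\Theta[\mu(P),L/\sqrt n]$ is at most*

$$
e^{C(\Delta+\zeta)}\big(R(d,P_t,u)+C|u|\zeta\big).
$$

*Proof.* Write $z=\mu(P)$, $\Sigma=\Sigma(P)$ and $X=\sqrt n(\hat\mu_n-z)$. For $|x|\le2L$, let $\mathbb E_x$ denote expectation under $P^n_{z+x/\sqrt n}$. Put $w=\phi_{s^2\Sigma}$ and $c_s=\phi_{(1+s^2)\Sigma}(0)$, so that $w\le w(0)\le Cs^{-k}c_s$.

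For a statistic $T$ with values in $[0,1]$, define

$$
\widetilde T(x)=\frac{\mathbb E_x[T\,w(X-x)]}{\mathbb E_x[w(X-x)]}\quad\text{if }|x|\le2L,
$$

and $\widetilde T(x)=1/2$ otherwise. This map sends $1-T$ to $1-\widetilde T$. It suffices to show that, for $|h|\le L$,

$$
\int\widetilde T(x)\,\phi_\Sigma(x-h)\,dx\le e^{C(\Delta+\zeta)}\big(\mathbb E_hT+C\zeta\big). \tag{4}
$$

Indeed, we can then take $\delta(z+x/\sqrt n)=\widetilde d(x)$ and apply (4) to $T=d$ and $T=1-d$.

**Step 1: the denominator.** Let $\Sigma_x=\Sigma(P_{z+x/\sqrt n})$, and couple $X-x$ with $Z\sim\mathcal N(0,\Sigma_x)$ as in (a). If $|X-x-Z|\le\eta$ and $|Z|\le\rho s$, then $w(X-x)\ge e^{-C\Delta}w(Z)$. If $|Z|>\rho s$, then $w(Z)\le w(0)e^{-\rho^2/(2K)}$. Also,

$$
\mathbb Ew(Z)=\phi_{\Sigma_x+s^2\Sigma}(0)\ge(1+2K^2\nu)^{-k/2}c_s.
$$

Since $\zeta$ is small, it follows that

$$
\mathbb E_xw(X-x)\ge e^{-C\Delta}\Big(\mathbb Ew(Z)-w(0)\big(\tau+e^{-\rho^2/(2K)}\big)\Big)\ge e^{-C(\Delta+\zeta)}c_s. \tag{5}
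$$

**Step 2: the numerator.** Let $|x-h|\le\rho$, so that $|x|\le2L$. Consider the event that $|X-x|\le2\rho$ and $\Lambda_n(z+x/\sqrt n,\,z+h/\sqrt n)\le\beta$. Under the law indexed by $x$, its complement has probability at most $2\tau+Ce^{-\rho^2/(4K)}$. Changing measure on the event gives

$$
\mathbb E_x[Tw(X-x)]\le e^\beta\,\mathbb E_h\left[T\,\mathbf 1\{|X-h|\le3\rho\}\,\frac{w(X-x)\phi_\Sigma(X-x)}{\phi_\Sigma(X-h)}\right]+Cc_s\zeta. \tag{6}
$$

**Step 3: integration.** With $s_1=s^2/(1+s^2)$, the product of the two densities is $w\,\phi_\Sigma=c_s\,\phi_{s_1\Sigma}$. Hence

$$
\begin{aligned}
\int w(X-x)\phi_\Sigma(X-x)\phi_\Sigma(x-h)\,dx&=c_s\,\phi_{(1+s_1)\Sigma}(X-h)\\
&\le c_s\,\phi_\Sigma(X-h)\,e^{Ks^2|X-h|^2/2}.
\end{aligned}
$$

Integrate (6) against $\phi_\Sigma(x-h)$ over $|x-h|\le\rho$. By Tonelli's theorem and the last display, the result is at most $c_s(e^{C\Delta}\mathbb E_hT+C\zeta)$. Divide by the bound in (5). The region $|x-h|>\rho$ contributes at most $C\zeta$, which proves (4). ∎

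**Lemma A.3 (the guard).** *If $\Theta$ is $K$-Lipschitz and $J>2$, then at every state*

$$
R(d^J,P,u)\le\max\Big\{\frac{\overline R}{1-2/J},\ R(d,P,u)\,\mathbf 1\{|u|\le3JS_n\}\Big\}+\frac{12K}{\sqrt n}\,\chi_n\Big(\frac J{4K}\Big).
$$

*The same bound holds in a Gaussian game with variance $\Sigma(P)/n$, with the signal in place of $\hat\mu_n$ in both the guard and $\chi_n$.*

*Proof.* By symmetry let $u>0$, so that $u\le A(t)$ for $t=\mu(P)$. There are three cases.

1. Suppose $B(t)\ge JS_n/2$. Then $AB/(A+B)\le\overline R$ gives $A(t)\le\overline R/(1-2/J)$, and regret is at most $A(t)$.
2. Suppose $B(t)<JS_n/2$ and $u\le3JS_n$. Then $D(t)>-JS_n/2$, so $d^J\ge d$ unless $|\hat\mu_n-t|>JS_n/(4K)$. The guard adds at most $3JS_n$ times the probability of that event.
3. Suppose $B(t)<JS_n/2$ and $u>3JS_n$. Then $D(t)-JS_n>u/2$, so $d^J=1$ unless $|\hat\mu_n-t|>u/(4K)$. Regret is at most $u$ times the probability of that event.

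Since $\sqrt nS_n\ge1$, the products in cases 2 and 3 are at most $12K\chi_n(J/(4K))/\sqrt n$. ∎

### A.1 Proof of Theorem 1

Constants may now also depend on $q$ and the constants in the assumptions. Take $\rho=q'\sqrt\ell$ and $\tau=n^{-q'}$, where $q'$ is large enough that $\zeta\le n^{-q-1}$. This is possible because $s\ge n^{-1/3}$. Take $\eta=C\ell/\sqrt n$ and $\beta=C\ell L/\sqrt n$.

For large $n$, uniformly in $L$, we have $\eta\le s\le1/2$, $\rho\le L$ and $2L/\sqrt n\le r_0$. Moreover,

$$
\Delta\le C\Big(\frac{\ell L}{\sqrt n}+\frac{\ell^3}{L^2}+\frac{\ell^{1/2}L}{\sqrt n}\Big)\le C\varepsilon_n .
$$

**Step 1: upper bound.** The pilot size satisfies $m\ge n\ell^2/L^2\ge n^{1/3}$. Apply Assumption 2(i) at size $m$ with exponent $3q'+3$, together with the normal tail bound. With probability at least $1-\tau$, both pilot errors, including rounding, are at most

$$
C\sqrt{\ell/m}\le C\ell^{-1/2}L/\sqrt n .
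$$

This gives condition (a) of Lemma A.1 for large $n$. Assumption 2(i) at size $n-m\ge n/2$, with exponent $2q'$, gives condition (b). Thus $R_n(d_F,\Theta)\le e^{C\varepsilon_n}(V_n+Cn^{-q-1})$.

**Step 2: lower bound.** Assumption 2 with exponent $q'$ gives both conditions of Lemma A.2, and $\omega(2L/\sqrt n)=2K\nu$. For $(t,u)\in\Theta$, the pair $(P_t,u)$ is a state of the original problem. Hence every rule $d$ satisfies $V_n\le e^{C\varepsilon_n}(R_n(d,\Theta)+Cn^{-q-1})$.

Since $\varepsilon_n\to0$ uniformly in $L$, the two steps prove the theorem. ∎

### A.2 Proof of Proposition 1

**Step 1: $L\le n^{1/6}$.** Take the model $\mathcal N(t,1)$, $t\in\mathbb R$, with $M=[-1,1]$. It satisfies the assumptions with an exact coupling and $\Lambda_n=0$. Let $N=\lfloor\sqrt n/\pi\rfloor$ and

$$
\Theta=\{(j\pi/\sqrt n,\,(-1)^j):|j|\le N\}.
$$

The sufficient statistic is $X=\sqrt n\,\overline Y\sim\mathcal N(j\pi,1)$. For standard normal $Z$, put $F(y,\sigma)=\Pr(\cos(y+\sigma Z)<0)$. Fourier expansion gives

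$$
\sum_{j\in\mathbb Z}(-1)^j\phi(x-j\pi)=\frac2\pi\sum_{j\ge1\text{ odd}}e^{-j^2/2}\cos jx,
$$

$$
\partial_\sigma F(0,1)=\frac2\pi\sum_{j\ge1\text{ odd}}(-1)^{(j-1)/2}je^{-j^2/2}.
$$

For odd $j$ we have $|\cos jx|\le j|\cos x|$. Also $\sum_{j\ge3}je^{-j^2/2}<e^{-1/2}$. So the first sum has the sign of $\cos x$, and $\partial_\sigma F(0,1)>0$.

Under the uniform prior, Bayes regret is $(2N+1)^{-1}\int\min\{f_+,f_-\}$, where $f_+$ and $f_-$ sum $\phi(x-j\pi)$ over even and odd $|j|\le N$. On $|x|\le(N+\frac12)\pi$, extending the sums to all integers changes the integral by $O(1)$. The extended minimum has period $\pi$. By the sign property, its integral over one period is $F(0,1)$. Therefore

$$
R_n^*\ge F(0,1)-C/\sqrt n .
$$

On a window $|j\pi-z|\le L$, use the rule $\mathbf 1\{\cos(z+(1-\alpha)(X-z))\ge0\}$. Its regret at $j$ is $F(\alpha(z-j\pi),1-\alpha)$. Since $F$ is smooth and even in $y$, this is at most $F(0,1)-c\alpha+C\alpha^2L^2$ when $\alpha L$ is small. Taking $\alpha$ to be a small multiple of $L^{-2}$ gives $V_n\le F(0,1)-c'L^{-2}$. The claim follows because $L^{-2}\ge n^{-1/3}\ge L/\sqrt n$.

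**Step 2: $L>n^{1/6}$.** Take the model $\mathcal N(\log t,1)$, $t\in[1/2,3]$, with $M=[1,2]$. Taylor expansion verifies the assumptions with $\Sigma=t^2$, $\hat\mu_n=e^{\overline Y}$ and $\hat\Sigma_n=\hat\mu_n^2$. For $\Theta=\{(1,-1),(1+n^{-1/2},1)\}$,

$$
R_n^*=\Phi\big(-\tfrac12\sqrt n\log(1+n^{-1/2})\big)=\Phi(-\tfrac12)+O(n^{-1/2}).
$$

The window centered at $z=1+L/\sqrt n$ contains both states. Hence $V_n\ge\Phi(-1/(2z))\ge\Phi(-\frac12)+cL/\sqrt n$. The claim follows because now $L/\sqrt n\ge n^{-1/3}\ge L^{-2}$. ∎

### A.3 Proof of Theorem 2

Fix a small $s$. Set $\nu=\eta=\beta=s^2$, $\rho=s^{-1/2}$, $\tau=s^{k+2}$ and $J=1/s$. Then $\Delta\to0$ and $J\zeta\to0$ as $s\to0$.

For fixed $s$, Assumption 3 gives the conditions of Lemmas A.1 and A.2 for all large $n$, uniformly in $P$. In particular, the pilot condition holds because $\sqrt m(\tilde\mu-\mu(P))$ is uniformly tight and $L_n\sqrt{m/n}\to\infty$.

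Apply Lemma A.3 to $d_F$, and also to the Gaussian rule of Lemma A.2. The remainders $C|u|\zeta$ then matter only when $|u|\le3JS_n$, where they are at most $CJ\zeta S_n$. Fixing a single law of the data shows that $\overline R\le\min\{V_n,R_n^*\}$. Thus there are $\epsilon(s)$ and $n(s)$, independent of $\Theta$, with $\epsilon(s)\to0$ as $s\to0$, such that for $n\ge n(s)$,

$$
R_n(d_F^J,\Theta)\le(1+\epsilon(s))V_n+\epsilon(s)S_n,\qquad V_n\le(1+\epsilon(s))R_n^*+\epsilon(s)S_n .
$$

Let $s_n\to0$ along the values $1/j$, $j\in\mathbb N$, slowly enough that $n\ge n(s_n)$. The result follows from $R_n^*\le R_n(d_F^{J_n},\Theta)$ and $S_n\le V_n+n^{-1/2}$. ∎

### A.4 Proof of Theorem 3

**Step 1: a scalar inequality.** Let $\Psi(y)=\Phi(z_0+y/\overline\sigma)$. The functions $(a+y)(1-\Psi(y))$ and $(b-\kappa y)\Psi(y)$ are log-concave where positive. Both equal $R_0$ at zero. Both have derivative zero there, since $\Psi'(0)=b/(a(a+b))$. Hence

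$$
u\big(\mathbf 1\{u\ge0\}-\Psi(y)\big)\le R_0\qquad\text{whenever }-b+\kappa y\le u\le a+y. \tag{7}
$$

**Step 2: statement (i).** The stated rule treats with probability $\Psi(p_*^\top h)$. Since $p_*\in\mathcal D$, inequality (7) with $y=p_*^\top h$ bounds its regret by $R_0$. The states $(0,a)$ and $(0,-b)$ show that no rule does better.

**Step 3: the strict inequality in (ii).** Suppose a rule $\delta$ has regret at most $R_0$ on $\Theta_\infty[0,L]$. Its treatment probability $\Pi(h)$ is smooth. Near zero it satisfies

$$
(a+f(h))(1-\Pi(h))\le R_0,\qquad(b-g(h))\Pi(h)\le R_0 .
$$

At $h=0$ these force $\Pi(0)=a/(a+b)$, and both then hold with equality. Differentiating along rays gives $f(h)\le p^\top h\le g(h)/\kappa$ for $p=\frac ab(a+b)\nabla\Pi(0)$. So $p\in\mathcal D$.

If $h^\top\Sigma^{-1}h=1$, then $h^\top\Sigma^{-1}X$ is standard normal at the origin. The Neyman–Pearson lemma gives

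$$
h^\top\nabla\Pi(0)=\mathbb E_0\big[\delta(X)\,h^\top\Sigma^{-1}X\big]\le\phi(z_0).
$$

Thus $(p^\top\Sigma p)^{1/2}\le\overline\sigma$, which contradicts $\sigma_*>\overline\sigma$. As the value is attained, it exceeds $R_0$.

**Step 4: uniqueness.** The window is compact. Bayes regret is affine and continuous in each argument on the compact convex sets of rules and priors. By Sion's (1958) minimax theorem, a least favorable prior $\pi_L$ exists, and every MMR rule is Bayes against it.

Bayes regret equals $\mathbb E_{\pi_L}u^+-\int\delta H$, where $H(x)=\int u\,\phi_\Sigma(x-h)\,d\pi_L$ is real analytic. Suppose $H\equiv0$. Taking Fourier transforms gives $\mathbb E_{\pi_L}[u\mid h]=0$. Since $g\ge\kappa f$, inequality (7) applies with $y=f(h)$, so the value would be

$$
\mathbb E_{\pi_L}u^+=\mathbb E_{\pi_L}\big[u^+-u\Psi(f(h))\big]\le R_0 .
$$

This contradicts Step 3. Hence $H\ne0$ almost everywhere, and $\delta_L$ is the unique Bayes rule. The last assertions follow from (G2) and weak-$*$ continuity of regret at each state. ∎

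## Appendix B. Proofs of Additional Results

We use the following consequence of Zaitsev (1987, Theorem 1.1) and the Strassen–Dudley theorem; see Berthet and Mason (2006, inequality (1.1)).

**Coupling inequality.** *Consider independent centered vectors in $\mathbb R^k$ with norms at most $B$. For every $\eta>0$, their sum is $(\eta,\,Ce^{-\eta/(CB)})$-close to the centered normal law with the same covariance, where $C$ depends only on $k$.*

### B.1 Proof of Proposition 2

Use the model itself as the submodel, with $r_0=c$. The map $\mathcal I^{-1}$ is bounded and Lipschitz on $\Gamma$, which gives Assumption 1 with linear $\omega$. All bounds below are uniform in the true value $t$ and hold with probability at least $1-n^{-q}$, for any given $q$.

Log likelihood ratios are bounded and Lipschitz in the parameter. By compactness and identification, the Kullback–Leibler divergence is bounded away from zero on pairs at any fixed positive distance or more. Hoeffding's inequality on a finite net therefore places $\hat\gamma$ within any fixed distance of $t$.

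Hoeffding's inequality also shows that the average score $\bar s$ at $t$ is $O(\sqrt{\ell/n})$, and that the average Hessian at $t$ is $-\mathcal I(t)+O(\sqrt{\ell/n})$. Expanding the first-order condition gives first $\hat\gamma-t=O(\sqrt{\ell/n})$, and then

$$
\hat\gamma-t=\mathcal I(t)^{-1}\bar s+O(\ell/n).
$$

The coupling inequality now gives Assumption 2(i), with $\hat\Sigma_n=\mathcal I(\hat\gamma)^{-1}$. For $|t-t'|\le q\sqrt{\ell/n}$, Taylor expansion gives

$$
\log\frac{dP_t^n}{dP_{t'}^n}=n(t-t')^\top\mathcal I(t)\Big(\hat\gamma-t+\frac{t-t'}2\Big)+O\big(\ell^{3/2}/\sqrt n\big).
$$

Replacing $\mathcal I(t)$ by the information at the center of the submodel costs $O(\ell r)$ and produces the Gaussian log likelihood ratio. This is Assumption 2(ii). ∎

### B.2 Proof of Proposition 3

Assumption 2(i) follows from the coupling inequality and Hoeffding's inequality.

Given $P\in\mathcal P_M$, let $Q$ be the law in the hypothesis with the same mean, and put $Q_\alpha=(1-\alpha)P+\alpha Q$. Its covariance is $(1-\alpha)\Sigma(P)+\alpha\Sigma(Q)$. By convexity, the $\alpha c$-neighborhood of this matrix lies in $\mathcal S$.

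The cumulant generating function of $Q_\alpha$ has Hessian at least $K^{-1}\mathbf I$ at zero and uniformly bounded third derivatives. By the inverse function theorem, the following holds for a uniform $r_0$. For $|t-\mu(P)|\le r\le r_0$ there is a smooth family of tilts $dP_t\propto e^{\theta(t)^\top y}dQ_\alpha$ with mean $t$ and $\|\Sigma(P_t)-\Sigma(Q_\alpha)\|\le Cr$. The constant does not depend on $\alpha$.

Choose $\alpha=2Cr/c$, decreasing $r_0$ so that $\alpha\le1$. Then $P_t\in\mathcal P$, and Assumption 1 holds with linear $\omega$.

In this exponential family,

$$
\log\frac{dP_t^n}{dP_{t'}^n}=n\big(\theta(t)-\theta(t')\big)^\top(\overline Y-t)+n\,\mathrm{KL}(P_t\|P_{t'}).
$$

The Jacobian of $\theta(\cdot)$ and the Hessian of $t\mapsto\mathrm{KL}(P_t\|P_{t'})$ both equal $\Sigma(P_t)^{-1}=\Sigma(P)^{-1}+O(r)$. The divergence and its gradient vanish at $t'$. Therefore

$$
|\Lambda_n(t,t')|\le Crn\big(|t-t'|\,|\overline Y-t|+|t-t'|^2\big).
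$$

Hoeffding's inequality gives Assumption 2(ii). ∎

### B.3 Proofs of the Corollaries

In Corollaries 1 and 3, the submodel is necessarily the model itself. Assumption 1 therefore makes the variance continuous on $M$.

**Corollary 1.** The window at $\gamma_0$ gives $\sqrt nV_n\ge G(\Theta_\infty[0,\min\{L,H_n\}],\Sigma)$, which tends to $R^*$ by (G2).

Conversely, nonempty windows have centers within $(H_n+L)/\sqrt n\to0$ of $\gamma_0$. Their variances are thus at most $c_n^2\Sigma$ for some $c_n\ge1$ tending to $1$. Homogeneity of $f$ and $g$ gives $\Theta_\infty/c_n\subseteq\Theta_\infty$. By (G1) and (G3),

$$
\sqrt nV_n\le G(\Theta_\infty,c_n^2\Sigma)\le c_nR^*.
$$

Payoffs in $\Theta_n$ tend to zero uniformly, so Theorem 1 applies. ∎

**Corollary 2.** By hypothesis,

$$
V_n=\sup_{\Sigma\in\mathcal S}\ \sup_{z\in M}G\big(\Theta[z,L/\sqrt n],\Sigma/n\big)\le\sup_{\Sigma\in\mathcal S}G(\Theta,\Sigma/n).
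$$

The normal location model with known variance $\Sigma$ satisfies Assumptions 1 and 2, with constants uniform over $\mathcal S$. By sufficiency, its minimax regret is $G(\Theta,\Sigma/n)$. Theorem 1 for that model gives $G(\Theta,\Sigma/n)\le(1+C\varepsilon_n)V_n+n^{-q}$. Since $q$ is arbitrary, the result follows. ∎

**Corollary 3.** Rescale payoffs by a constant if needed. By Theorem 1 it suffices to find the limit of $\sqrt nV_n(\Theta_n,L)$ for $L=\ell^2$.

A window in which all payoffs have one sign has value zero. So only centers $z$ with $\psi(z)=O(L/\sqrt n)$ matter, and these approach $\mathcal Z$. Since $L^2/\sqrt n\to0$, the rescaled window at $z$ lies in

$$
\big\{(h,u):|u-\sqrt n\psi(z)-\nabla\psi(z)^\top h|\le\lambda(z)+o(1)\big\},
$$

uniformly in $z$. After a translation, (1) bounds its value by $v(\lambda(z)+o(1),\sigma(z))$. Continuity and compactness give the upper bound.

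For the lower bound, let $z$ be the interior maximizer and let $x$ attain the maximum in (1) at $(\lambda(z),\sigma(z))$. Put equal weight on $h=\pm x\,\Sigma(P_z)\nabla\psi(z)/\sigma^2(z)$, paired with the upper and lower endpoint of the identified set, respectively. The rescaled payoffs tend to $\pm(\lambda(z)+x)$. Hence rescaled Bayes regret tends to $(\lambda(z)+x)\Phi(-x/\sigma(z))=v(\lambda(z),\sigma(z))$. ∎
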